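# Single-Load Truss Design with Vanishing Buckling Constraints: The Approximation Exponent 1/2 Is Attainable and Every Smaller One Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model problem of mathematical programming with vanishing constraints: minimum weight truss design on a prescribed ground structure, with one load case, continuous areas, and constraints on stresses, local Euler buckling and compliance. For $M$ potential bars, linear programming yields a feasible design within a factor $60\sqrt M$ of the optimal weight. For every $\varepsilon>0$, the factor $M^{1/2-\varepsilon}$ is NP-hard, even for plane ground structures (bars may cross) with one material and one point load. The proof rests on a second sharp result: for fixed $0\le p<1$, it is NP-hard to minimize $\sum_j x_j^p$ over $\{x\in\mathbb R^N \mid Ax=b,\ x\ge0\}$ within a factor $N^{1-p-\varepsilon}$. In particular, the sparsest nonnegative solution of a linear system is NP-hard to approximate within $N^{1-\varepsilon}$. The reductions are deterministic and do not use the PCP theorem.

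**Key Words.** Vanishing constraints, truss topology optimization, local buckling, sparse optimization, hardness of approximation.

## 1 Introduction

We are concerned with the optimization problem

$$
\begin{aligned}
\min_{a\in\mathbb R^M,\,u\in\mathbb R^d}\quad & \sum_{i=1}^M\kappa_i\ell_ia_i\\
\text{s.t.}\quad & K(a)u=f,\qquad f^Tu\le\bar c,\qquad a\ge0,\\
& \sigma_i^c\le\sigma_i(u)\le\sigma_i^t &&\text{if } a_i>0,\\
& a_i\sigma_i(u)\ge -s_iE_ia_i^2/\ell_i^2 &&\text{if } a_i>0 .
\end{aligned}\tag{1}
$$

It asks for the lightest truss that can be built from $M$ potential bars in $\mathbb R^2$ or $\mathbb R^3$ and that carries the load $f\neq0$. The unknowns are the cross-sectional areas $a_i$ and the $d$ free nodal displacements. Bar $i$ has length $\ell_i$, specific weight $\kappa_i>0$, Young's modulus $E_i>0$, a shape factor $s_i>0$, and stress bounds $\sigma_i^c<0<\sigma_i^t$. If $b_i^Tu$ denotes its elongation, then

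$$
\sigma_i(u)=\frac{E_i}{\ell_i}\,b_i^Tu,\qquad K(a)=\sum_i\frac{E_ia_i}{\ell_i}\,b_ib_i^T .
$$

The compliance bound $\bar c>0$ may be infinite. Nodal coordinates, material data, $f$ and any finite $\bar c$ are rational. We write $W^*$ for the infimum in (1).

The last two lines of (1) exclude yielding and Euler buckling, and they are dropped for bars that are not built. This is the prototype by which Achtziger and Kanzow [2, Example 2.1] motivated *mathematical programs with vanishing constraints*. Their theory is local, and so are numerical methods such as [11, 13]. The designer also wants to know how close to $W^*$ an efficient method can be guaranteed to come. With stress constraints alone, a linear program gives $W^*$ exactly [7]. With buckling constraints, the problem has long been regarded as difficult [1, 10], but we know of no earlier result on its approximability.

We determine the best possible exponent, assuming $\mathrm P\ne\mathrm{NP}$. Every feasible instance of (1) can be solved in polynomial time within a factor $60\sqrt{\min\{d,M\}}$ (Theorem 2.4). For each fixed $\varepsilon>0$, the factor $\max\{d,M\}^{1/2-\varepsilon}$ is NP-hard (Theorem 5.2). The hard instances are plane, use one material and a single point load, and have no compliance bound. Their ground structures are specially constructed and contain crossing bars.

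The reason is that buckling rewards sparse force distributions. The central step is therefore a theorem on sparse points of polyhedra: for $0\le p<1$, the elementary factor $N^{1-p}$ for minimizing $\sum_jx_j^p$ subject to $Ax=b$, $x\ge0$ has the optimal exponent unless $\mathrm P=\mathrm{NP}$ (Theorem 4.2). For $p=0$, the strongest earlier bounds known to us [3, 4] grow more slowly than every power of $N$.

Section 2 contains the algorithm. In Section 3, we encode a Boolean formula so that locally consistent distributions with small supports can be decoded into a satisfying assignment. Section 4 derives the theorem on polyhedra, and Section 5 turns these polyhedra into trusses. Section 6 compares the results with earlier work and states their limits.

We write $t^\pm:=\max\{\pm t,0\}$ and use the convention $0^0:=0$. Thus, for $p=0$, the sum $\sum_jx_j^p$ counts the nonzero components of $x\geq 0$.

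## 2 Statically Determinate Designs and an Approximation Algorithm

In this section, we pass from areas to bar forces. Let $B$ be the matrix with columns $b_i$. We call $q\in\mathbb R^M$ an *equilibrium* if $Bq=f$. It is *determinate* if, in addition, the vectors $b_i$ with $q_i\ne0$ are linearly independent. Put

$$
\Lambda_1(q):=\sum_i\kappa_i\ell_i\Big(\frac{q_i^+}{\sigma_i^t}+\frac{q_i^-}{|\sigma_i^c|}\Big),\qquad
\Lambda_2(q):=\sum_i\ell_i\sqrt{\frac{\kappa_i}{\bar cE_i}}\,|q_i|,\qquad
\Psi(q):=\sum_i\beta_i\sqrt{q_i^-},
$$

where $\beta_i:=\kappa_i\ell_i^2/\sqrt{s_iE_i}$. Terms with $\bar c$ in the denominator are zero if $\bar c=\infty$.

**Lemma 2.1**

*(a) Let $(a,u)$ be feasible for (1) with weight $W$. Then $q_i:=a_i\sigma_i(u)$ defines an equilibrium with $\Lambda_1(q)\le W$, $\Lambda_2(q)^2\le W$ and $\Psi(q)\le W$.*

*(b) Every determinate equilibrium $q$ yields a feasible design of weight $\Lambda_1(q)+\Lambda_2(q)^2+\Psi(q)$. This design remains feasible, with a suitable $u$, if its positive areas are increased.*

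**Proof.** (a) We have $Bq=K(a)u=f$. The bounds on $\Lambda_1$ and $\Psi$ follow bar by bar from the stress and buckling constraints. Moreover,

$$
f^Tu=\sum_{i:\,a_i>0}\frac{\ell_iq_i^2}{E_ia_i}, \tag{2}
$$

so the Cauchy–Schwarz inequality gives $\Lambda_2(q)^2\le W$.

(b) Define

$$
a_i:=\frac{q_i^+}{\sigma_i^t}+\frac{q_i^-}{|\sigma_i^c|}+\ell_i\sqrt{\frac{q_i^-}{s_iE_i}}+\frac{\Lambda_2(q)|q_i|}{\sqrt{\bar c\kappa_iE_i}} .
$$

This design has the stated weight, and $a_i>0$ if and only if $q_i\neq0$. By linear independence, there is a $u$ with $a_i\sigma_i(u)=q_i$ for all these $i$. Hence $K(a)u=f$. The first three terms of $a_i$ guarantee the stress and buckling constraints. The last term and (2) give $f^Tu\le\bar c$. The same argument applies to larger areas with the same support. $\square$

The next observation is classical.

**Lemma 2.2** *For every equilibrium $q$, there is a determinate equilibrium $q'$ with $(\Lambda_1+\Psi)(q')\le(\Lambda_1+\Psi)(q)$.*

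**Proof.** The equilibria in a closed orthant containing $q$ form a pointed polyhedron whose vertices are determinate. Thus $q$ is a convex combination of determinate equilibria plus a vector from the orthant. On the orthant, $\Lambda_1+\Psi$ is concave and nondecreasing in each $|q_i|$. Hence one of these vertices has the required property. $\square$

In particular, (1) is feasible if and only if an equilibrium exists.

**Example 2.3** Suppose that $r$ identical bars share a unit compressive force. Then $\Lambda_1$ and $\Lambda_2$ do not depend on how the force is divided. In contrast, $\Psi$ is $\sqrt r$ times larger for equal shares than for a single loaded bar. Up to a constant, this is the only loss in the following algorithm. $\diamond$

**Theorem 2.4** *For every feasible instance of (1), the areas of a feasible design of weight at most $60\sqrt{\min\{d,M\}}\;W^*$ can be computed in polynomial time.*

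**Proof.** Let $r:=\min\{d,M\}$ and $\Lambda_3(q):=\sum_i\beta_i^2q_i^-$. Then $\Lambda_3\le\Psi^2$, and $\Psi(q)^2\le r\Lambda_3(q)$ for determinate $q$. For $t>0$, let

$$
\theta(t):=\min\Big\{\frac{\Lambda_1(q)}t+\frac{\Lambda_2(q)}{\sqrt t}+\frac{\Lambda_3(q)}{t^2}\ \Big|\ Bq=f\Big\}.
$$

This is a linear program in $(q^+,q^-)$, and its basic solutions are determinate. Lemma 2.1 (a) gives $\theta(t)\le3$ for $t>W^*$. Let $t=4^j$, $j\in\mathbb Z$, be the smallest power of four with $\theta(t)\le3$. Then $t\le4W^*$. By Lemma 2.1 (b), an optimal basic solution yields a feasible design of weight at most

$$
(3+9+\sqrt{3r})\,t\le55\sqrt r\,W^* .
$$

In the variables $q_i/\ell_i$, the equilibrium equations are rational. If $\langle I\rangle$ denotes the input length, then $\Lambda_1\ge2^{-\mathrm{poly}\langle I\rangle}$ at every equilibrium, and $\Lambda_1,\Lambda_2,\Lambda_3\le2^{\mathrm{poly}\langle I\rangle}$ at every basic solution. Hence only polynomially many $j$ have to be tried. Finally, we round the cost coefficients down and the resulting areas up to rational numbers, each by at most one percent. The argument remains valid with $60$ in place of $55$. $\square$

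## 3 Locally Consistent Distributions with Small Supports

We now prepare the reduction from 3-SAT. Fix an integer $m\ge2$. Consider a formula with $n\geq2$ variables and at most $n$ clauses, where $n$ is a power of two. This can always be arranged by adding unused variables. Let $\lambda$ be the power of two with $20mn^7\le\lambda<40mn^7$, and put

$$
\delta:=\frac1{20n^6},\qquad h:=\lambda^m,\qquad k:=h^m=\lambda^{m^2}.
$$

Let $\mathbb F$ be the field with $\lambda^{m+1}$ elements. We write $\operatorname{avg}_y$ for the average over $y\in\mathbb F$.

Our main tool is the following theorem of Guruswami, Umans and Vadhan [12, Theorem 3.3], which holds for every finite field and all positive integers $n,h,m$.

**Theorem 3.1** *Let $\Phi$ be an irreducible polynomial of degree $n$ over $\mathbb F$. For a polynomial $v$ over $\mathbb F$ of degree less than $n$ and $y\in\mathbb F$, define*

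$$
g_y(v):=\big((v^{h^i}\bmod\Phi)(y)\big)_{i=0,\dots,m-1}\in\mathbb F^m .
$$

*Then every set $P$ of at most $h^m$ such polynomials satisfies*

$$
\sum_{y\in\mathbb F}|g_y(P)|\ge\big(|\mathbb F|-(n-1)(h-1)m\big)|P| .
$$

In characteristic two, $\mathbb F$ and $\Phi$ can be constructed deterministically in polynomial time [16]. We identify $v\in\mathbb F_2^n$ with the polynomial having these coefficients. Since $h$ is a power of two, each $g_y$ is additive, as observed in [6]. Since $nm/\lambda\le\delta$, we have

$$
\operatorname{avg}_y|g_y(P)|\ge(1-\delta)|P|\qquad\text{for all }P\subseteq\mathbb F_2^n\text{ with }|P|\le k. \tag{3}
$$

We use (3) in the following form.

**Lemma 3.2** *Let $\pi$ be a probability distribution on a subset $\Omega$ of $\mathbb F_2^n$. Let $S_y\subseteq\mathbb F^m$, $y\in\mathbb F$, be sets with $|S_y|\le k/4$ and*

$$
\operatorname{avg}_y\pi\{v\mid g_y(v)\notin S_y\}\le\eta .
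$$

*Then there are maps $\Delta_y:\mathbb F^m\to\Omega$ with*

$$
\operatorname{avg}_y\pi\{v\mid\Delta_y(g_y(v))\ne v\}\le2\eta+\delta .
$$

**Proof.** Let $P$ consist of those $v\in\Omega$ for which $g_y(v)\in S_y$ holds for at least half of all $y$. Markov's inequality gives $\pi(\Omega\setminus P)\le2\eta$. A subset $P'\subseteq P$ with exactly $k$ elements would satisfy $\operatorname{avg}_y|g_y(P')|\le k/4+k/2$, contradicting (3). Hence $|P|<k$.

List the elements $v^1,v^2,\dots$ of $P$ in order of nonincreasing probability. Let $\Delta_y(\xi)$ be the first $v^j$ with $g_y(v^j)=\xi$, and an arbitrary element of $\Omega$ if there is none. Let $\rho_j$ be the fraction of all $y$ with $\Delta_y(g_y(v^j))\ne v^j$. For every $J\le|P|$, (3) yields

$$
\sum_{j\le J}\rho_j=J-\operatorname{avg}_y|g_y(\{v^1,\dots,v^J\})|\le\delta J .
$$

Summation by parts gives $\sum_j\pi(v^j)\rho_j\le\delta$, and the assertion follows. $\square$

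Next we attach a constraint system to the formula. Repeated halving of $\{1,\dots,n\}$ produces $2n-1$ intervals, which we call *blocks*. The set $\mathcal V$ of variables consists of

- $Z_i\in\mathbb F_2$ for $i=1,\dots,n$;
- $X_{I,y}\in\mathbb F^m$ for each block $I$ and each $y\in\mathbb F$.

The constraints are the clauses of the formula, imposed on the $Z_i$, and, for all $y$,

$$
X_{\{i\},y}=g_y(Z_ie_i),\qquad X_{I,y}=X_{I',y}+X_{I'',y}. \tag{4}
$$

Here $e_i$ is the $i$-th unit vector, and $I',I''$ are the halves of a block $I$ with $|I|\ge2$. Each constraint involves at most three variables.

We regard $\mathbb F_2^I$ as the set of vectors in $\mathbb F_2^n$ that vanish outside $I$, and write $v_I$ for the projection of $v$ onto it. A satisfying assignment $v$ of the formula gives the solution $Z_i=v_i$, $X_{I,y}=g_y(v_I)$ of the constraint system.

A *local distribution of order $r$* assigns a joint probability distribution to each set of at most $r$ variables, in such a way that these distributions agree on common subsets. An event involving at most $r$ variables then has a well-defined probability. Union bounds are valid whenever the events concerned involve at most $r$ variables altogether.

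The following result is the key to the paper.

**Theorem 3.3** *Suppose that a local distribution of order five has the following properties:*

*(i) each constraint is violated with probability at most $\delta$;*

*(ii) each $X_{I,y}$ lies with probability at least $1-\delta$ in some set $S_{I,y}$ of at most $k/4$ elements.*

*Then the formula is satisfiable.*

**Proof.** Put $\eta_j:=6\cdot26^j\delta$. For each block $I$ with $|I|=2^j$, we construct maps $\Delta_{I,y}:\mathbb F^m\to\mathbb F_2^I$ such that the decoded vectors $U_{I,y}:=\Delta_{I,y}(X_{I,y})$ satisfy

$$
\operatorname{avg}_y\Pr[g_y(U_{I,y})\ne X_{I,y}]\le\eta_j, \tag{5}
$$

$$
\operatorname{avg}_{y,z}\Pr[U_{I,y}\ne U_{I,z}]\le\eta_j, \tag{6}
$$

$$
\operatorname{avg}_y\Pr[(U_{I,y})_i\ne Z_i]\le\eta_j\qquad\forall i\in I. \tag{7}
$$

We proceed by induction on $j$. For $I=\{i\}$, let $\Delta_{I,y}$ map $0$ to $0$ and everything else to $e_i$. By (3), applied to $\{0,e_i\}$, we have $g_y(e_i)=0$ for at most a fraction $2\delta$ of all $y$. For the other $y$, the first equation in (4) implies $U_{I,y}=Z_ie_i$. Hence the left-hand sides of (5) and (7) are at most $3\delta$, and that of (6) is at most $6\delta$.

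Now suppose that the halves $I',I''$ of $I$ satisfy (5)–(7) with $\eta:=\eta_{j-1}\ge6\delta$. Define

$$
V_y:=U_{I',y}+U_{I'',y}\in\mathbb F_2^I .
$$

This is a function of two variables. By additivity of $g_y$, (4), (i) and (5),

$$
\operatorname{avg}_y\Pr[g_y(V_y)\ne X_{I,y}]\le2\eta+\delta .
$$

By (6), we can fix $z\in\mathbb F$ such that $V:=V_z$ satisfies $\operatorname{avg}_y\Pr[V\ne V_y]\le2\eta$. Union bounds involving five variables now give

$$
\operatorname{avg}_y\Pr[g_y(V)\ne X_{I,y}]\le4\eta+\delta \tag{8}
$$

and, together with (7) for the halves,

$$
\Pr[(V)_i\ne Z_i]\le3\eta\qquad\forall i\in I. \tag{9}
$$

Let $\pi$ be the distribution of $V$. It is an ordinary probability distribution on $\mathbb F_2^I$ and does not depend on $y$. From (8) and (ii), we obtain

$$
\operatorname{avg}_y\pi\{v\mid g_y(v)\notin S_{I,y}\}\le4\eta+2\delta .
$$

Lemma 3.2 therefore provides maps $\Delta_{I,y}$ with

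$$
\operatorname{avg}_y\Pr[\Delta_{I,y}(g_y(V))\neq V]\le8\eta+5\delta .
$$

Combining this with (8), we get

$$
\operatorname{avg}_y\Pr[\,U_{I,y}\ne V\ \text{ or }\ g_y(V)\ne X_{I,y}\,]\le12\eta+6\delta\le13\eta . \tag{10}
$$

This proves (5) for $I$. Applying (10) twice bounds the left-hand side of (6) by $26\eta$. Finally, (9) and (10) bound the left-hand side of (7) by $16\eta$. Each of the last two steps involves four variables. This completes the induction.

For $I=\{1,\dots,n\}$, we have $\eta_j\le6n^5\delta$. Consider a clause, and the joint distribution of its variables and $X_{I,y}$. By (i) and (7), the vector $U_{I,y}$ violates this clause with probability at most $\delta+3\eta_j\le19n^5\delta$, on average over $y$. For fixed $y$, all these violation events depend on the single variable $X_{I,y}$. We may thus sum over the clauses and obtain

$$
\operatorname{avg}_y\Pr[U_{I,y}\text{ violates some clause}]\le19n^6\delta<1 .
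$$

Hence some value of some $U_{I,y}$ satisfies the formula. $\square$

## 4 Sparse Points of Polyhedra

For an unsatisfiable formula, Theorem 3.3 produces one variable with a widely spread distribution. By conditioning repeatedly, we now find a set of variables whose joint distribution is spread over almost as many values, on a logarithmic scale, as the whole linear system has unknowns.

For each $\alpha\subseteq\mathcal V$ with $|\alpha|\le m+5$ and each assignment $\xi$ of values to $\alpha$, introduce a real unknown $x^\alpha_\xi$. Let $T$ be the number of these sets $\alpha$, and $N$ the number of unknowns. Consider the equations

$$
x^\emptyset=1,\qquad x^\alpha_\xi=\sum_\zeta x^{\alpha\cup\{Y\}}_{\xi,\zeta}\quad(|\alpha|<m+5,\ Y\in\mathcal V\setminus\alpha), \tag{11}
$$

where $\zeta$ runs through the values of $Y$. We write them as $Ax=e_1$. The entries of $A$ belong to $\{0,\pm1\}$. Each unknown occurs on at most $m+5$ right-hand sides, so $A$ has at most $2(m+5)N+1$ nonzero entries. The polytope

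$$
\mathcal P:=\{x\in\mathbb R^N\mid Ax=e_1,\ x\ge0\}
$$

is the set of local distributions of order $m+5$.

Call the unknown $x^\alpha_\xi$ *forbidden* if $\alpha$ is the set of variables of a constraint that $\xi$ violates. Let $\omega(x)$ be the sum of the forbidden components. For fixed $p\in[0,1)$, put

$$
\mu:=\delta\,(k/4)^{1-p},\qquad \Gamma:=\Big(\frac{\mu}{2|\mathcal V|}\Big)^m .
$$

**Lemma 4.1**

*(a) If the formula is satisfiable, then $\mathcal P$ contains a vector $x\in\{0,1\}^N$ with exactly $T$ ones and $\omega(x)=0$.*

*(b) If the formula is unsatisfiable, then $\sum_jx_j^p\ge\Gamma$ for every $x\in\mathcal P$ with $N(\omega(x)/\delta)^p\le1/2$.*

*(c) Let $0<\varepsilon<1-p$. If $m$ is sufficiently large, depending only on $\varepsilon$, then*

$$
\Gamma\ge\lambda\,N^{1-p-\varepsilon}\,T . \tag{12}
$$

*For fixed $m$, the system (11) can be written down in time polynomial in $n$.*

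**Proof.** (a) Take the point masses at a solution of the constraint system.

(b) Let $F(\alpha):=\sum_\xi(x^\alpha_\xi)^p$, and note that $F(\alpha)\ge1$. Fix $\alpha$ with $|\alpha|<m$. For each $\xi$ with $x^\alpha_\xi>0$, conditioning on the event that $\alpha$ takes the values $\xi$ defines a local distribution $\Pr_\xi$ of order five.

Call $\xi$ *bad* if $\Pr_\xi$ violates some constraint with probability greater than $\delta$. In that case $\delta x^\alpha_\xi\le\omega(x)$. Hence the bad $\xi$ contribute at most $N(\omega(x)/\delta)^p\le F(\alpha)/2$ to $F(\alpha)$.

If $\xi$ is not bad, then property (ii) of Theorem 3.3 must fail for $\Pr_\xi$. Thus some variable $Y$ lies outside its $k/4$ most likely values with probability greater than $\delta$. Each of the remaining values has probability at most $4/k$. Therefore,

$$
\sum_\zeta\Pr\nolimits_\xi[Y=\zeta]^p\ge\delta\,(k/4)^{1-p}=\mu .
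$$

It follows that

$$
\sum_{Y\in\mathcal V}F(\alpha\cup\{Y\})=\sum_{\xi:\,x^\alpha_\xi>0}(x^\alpha_\xi)^p\sum_{Y\in\mathcal V}\sum_\zeta\Pr\nolimits_\xi[Y=\zeta]^p\ge\frac\mu2F(\alpha).
$$

Hence some $Y$ satisfies $F(\alpha\cup\{Y\})\ge\mu F(\alpha)/(2|\mathcal V|)$. Starting with $\alpha=\emptyset$ and applying this $m$ times, we reach a set $\alpha$ with $F(\alpha)\ge\Gamma$.

(c) We have $2|\mathcal V|\le6n\lambda^{m+1}\le\lambda^{m+2}$, and each variable takes at most $\lambda^{m^2+m}$ values. Moreover, $\delta/4\ge1/\lambda$. Consequently,

$$
\begin{aligned}
\log_\lambda T&\le(m+2)(m+5),\\
\log_\lambda N&\le(m^2+2m+2)(m+5),\\
\log_\lambda\Gamma&\ge m\big((1-p)m^2-m-3\big).
\end{aligned}
$$

This implies

$$
\log_\lambda\frac{\Gamma}{N^{1-p-\varepsilon}T}\ge\varepsilon m^3-9m^2-22m-20,
$$

which is at least $1$ for large $m$. Since $\lambda<40mn^7$, the size of the system is polynomial in $n$ for fixed $m$. $\square$

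**Theorem 4.2** *Let $0\le p<1$ and $0<\varepsilon<1-p$ be fixed. It is NP-hard to approximate the optimal value of*

$$
\min\ \sum_{j=1}^Nx_j^p\qquad\text{s.t.}\quad Ax=b,\quad x\ge0 \tag{13}
$$

*within the factor $N^{1-p-\varepsilon}$. This holds even if $A$ has entries in $\{0,\pm1\}$, $b=e_1$, and the feasible set is a nonempty subset of $[0,1]^N$.*

**Proof.** Choose $m$ as in Lemma 4.1 (c), and add the equation $\omega(x)=0$ to (11). If the resulting polytope is empty, linear programming detects this, and the formula is unsatisfiable. Otherwise, the optimal value is at most $T$ for a satisfiable formula, and at least $\Gamma>N^{1-p-\varepsilon}T$ for an unsatisfiable one. $\square$

**Remark.** The exponent $1-p$ cannot be increased unless $\mathrm P=\mathrm{NP}$. Indeed, let $\bar x$ minimize $\sum_jx_j$ over the feasible set of (13). Then every feasible $x$ satisfies

$$
\sum_j\bar x_j^p\le N^{1-p}\Big(\sum_j\bar x_j\Big)^p\le N^{1-p}\Big(\sum_jx_j\Big)^p\le N^{1-p}\sum_jx_j^p .
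$$

## 5 Hardness of the Truss Problem

It remains to express (13), for $p=1/2$, by a truss. The equations will be realized by funicular polygons. A bar admits forces of either sign, so nonnegativity will be enforced approximately, by long bars that are expensive in compression.

Let $\hat A$ be a matrix with $R$ rows and entries in $\{0,\pm1\}$. Assume that it has no zero row or column and at most $D$ nonzero entries. For each column $j$, let an integer $L_j\ge D$ be given, and define

$$
\varphi_j(t):=3jD^2+\sum_{r=1}^R\hat A_{rj}\,(t-r)^+,\qquad -L_j\le t\le R+1 .
$$

The sum has absolute value at most $D^2$, so the graphs of these functions are disjoint. We build a plane ground structure as follows:

- The graph of $\varphi_j$ is *polygon $j$*. Its two end points are fixed nodes, its kinks are free nodes, and its straight pieces are potential bars.
- On each vertical line $t=r$, $r=1,\dots,R$, consecutive free nodes are joined by potential bars.
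- A unit upward force acts at one free node on the line $t=1$.

The leftmost bar of polygon $j$ is horizontal, and its length lies between $L_j$ and $2L_j$. We call it *main bar $j$*. All other bars have length at most $3D^3$. There are at most $D$ free nodes, and $\max\{d,M\}\le3D$.

**Lemma 5.1** *There is an equilibrium in which each main bar $j$ carries the force $-z_j$ if and only if $\hat Az=e_1$. If, in addition, all $|z_j|\le1$, then every bar force has absolute value at most $2D$.*

**Proof.** Horizontal equilibrium at the kinks means that all bars of polygon $j$ have the same horizontal force component $-z_j$. At the kink on the line $t=r$, the slope of the polygon changes by $\hat A_{rj}$. Hence the polygon exerts the upward force $-\hat A_{rj}z_j$ on this node.

The vertical bars on this line form an unsupported path. They can balance the given vertical forces if and only if these forces, including the load, sum to zero. This is the $r$-th equation of $\hat Az=e_1$.

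The forces in the vertical bars are partial sums of the nodal forces, and all slopes of the polygons are bounded by $D$. This gives the last assertion. $\square$

We are now able to prove the main result.

**Theorem 5.2** *Fix $0<\varepsilon<1/2$ and rational material constants $\kappa,E,s,\sigma^t>0$ and $\sigma^c<0$. It is NP-hard to approximate $W^*$ within the factor $\max\{d,M\}^{1/2-\varepsilon}$. This holds even for feasible instances of (1) such that*

- *all bars have the given material constants, and $\bar c=\infty$;*
- *the nodes lie in the plane and have integer coordinates bounded by a polynomial in $M$;*
- *the load is a unit force at a single node.*

**Proof.** Let $p=1/2$, and choose $m$ as in Lemma 4.1 (c). Given a formula, let $\hat Az=e_1$ be the system

$$
Ax=e_1,\qquad x+x'=0
$$

in the unknowns $z=(x,x')\in\mathbb R^{2N}$. It has at most $D:=(2m+13)N$ nonzero coefficients. Put $L:=D^4$. Let $L_j:=L^2$ for all components of $x'$ and for the forbidden components of $x$, and let $L_j:=L$ otherwise. Consider the ground structure described above.

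The uniform distributions form a point $x^0\in\mathcal P$ whose components lie in $[1/N,1]$. By Lemma 5.1, an equilibrium exists, so the instance is feasible. Below, $C$ and $C_1$ denote constants that depend only on the material.

Suppose first that the formula is satisfiable. Take $x$ from Lemma 4.1 (a), and let $q$ be the equilibrium belonging to $z=(x,-x)$. Exactly $T$ main bars carry a unit compression, and their lengths are at most $2L$. Exactly $T$ main bars carry a unit tension, and their lengths are at most $2L^2$. Each of these bars contributes at most $CL^2$ to $(\Lambda_1+\Psi)(q)$, and the other main bars are unloaded. Each of the at most $3D$ remaining bars contributes at most $CD^7$. Since $D^8=L^2$, Lemmas 2.2 and 2.1 (b) give

$$
W^*\le C_1TL^2 . \tag{14}
$$

Now suppose that the formula is unsatisfiable. With $c_0:=\kappa/\sqrt{sE}$, we claim that

$$
W^*\ge\tfrac12c_0\Gamma L^2 . \tag{15}
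$$

Assume that a feasible design is lighter. By Lemmas 2.1 (a) and 5.1, there is a solution $z=(x,-x)$ of $\hat Az=e_1$ with

$$
\sum_jL_j^2\sqrt{z_j^+}<\tfrac12\Gamma L^2 .
$$

In particular, $\sum_j(x_j^+)^{1/2}<\Gamma/2$. Note that $\Gamma\le k^m\le N$ and $1/\delta\le\lambda\le N$. Hence, with $\vartheta:=N^2/L^4$, we have $x_j\ge-\vartheta$ for all $j$, and $x_j\le\vartheta$ for all forbidden components. Therefore,

$$
\tilde x:=\frac{x+N\vartheta x^0}{1+N\vartheta}
$$

belongs to $\mathcal P$ and satisfies $\tilde x_j\le x_j^++N\vartheta$. It follows that $\omega(\tilde x)\le2N^2\vartheta$, and so

$$
N\sqrt{\omega(\tilde x)/\delta}\le\sqrt2\,N^{7/2}/L^2\le\tfrac12 .
$$

On the other hand, since $\Gamma\ge2$ by (12),

$$
\sum_j\sqrt{\tilde x_j}<\tfrac12\Gamma+N^{5/2}/L^2\le\Gamma .
$$

This contradicts Lemma 4.1 (b) and proves (15).

By (12), the ratio of the bounds (15) and (14) is at least $c_0\lambda N^{1/2-\varepsilon}/(2C_1)$. Furthermore, $\max\{d,M\}\le3(2m+13)N$. Adding unused variables to the formula makes $\lambda$ larger than any prescribed constant. The ratio then exceeds $\max\{d,M\}^{1/2-\varepsilon}$, so an approximation within this factor decides satisfiability.

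Finally, all coordinates are integers of absolute value at most $D^8$, and $M\ge N$. $\square$

## 6 Comparison with Earlier Work and Final Remarks

Truss design with discrete member sizes has long been known to be NP-hard [18]. In Theorem 5.2, the areas are continuous and have no upper bounds. If the buckling constraints are deleted from the instances in that theorem, linear programming solves them exactly [7]. Thus one family of vanishing constraints raises the best polynomial-time guarantee from $1$ to $M^{1/2}$, up to an arbitrarily small change of the exponent and provided that $\mathrm P\ne\mathrm{NP}$. The theorem concerns the optimal value, so it limits lower bounds from polynomial-time relaxations as well as methods that produce designs.

For sparse solutions of linear equations and inequalities, the work of Arora, Babai, Stern and Sweedyk [4] and of Amaldi and Kann [3] excludes constant factors unless $\mathrm P=\mathrm{NP}$. It also excludes the factor $2^{\log^{1-\varepsilon}N}$ unless NP has quasi-polynomial algorithms. For $0<p<1$, Ge, Jiang and Ye [8] proved that (13) is strongly NP-hard. Theorem 4.2 gives the optimal exponent for nonnegative unknowns and every $p\in[0,1)$. Polynomial hardness factors without the PCP theorem were announced by OpenAI in 2026 for the closest vector and binary nearest codeword problems. The unknowns there are discrete, and we do not use those results.

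Several ingredients of our proof come from elsewhere. The expanders are those of [12], in the additive form of [6]. The equations (11) are of Sherali–Adams type [15], and conditioning of local distributions is a standard rounding device, see [5]. Decoding along a tree of blocks is used in sparse recovery [9]. Dispersers and hash families were used to create large gaps for monotone minimization problems by Umans [17] and Marx [14]. The step we believe to be new is Theorem 3.3, which shows that small supports and consistency of order five suffice for global decoding, together with its amplification in Lemma 4.1.

We close with the limits of the results. Theorem 4.2 uses nonnegativity in an essential way and makes no assertion about unknowns of unrestricted sign. Theorem 5.2 is a worst-case statement about prescribed ground structures with widely differing bar lengths. It does not cover ground structures that contain all connections between the points of a regular grid. As in [2], only the buckling of individual bars is modeled. The approximability of (1) on regular grids, or with the corrected buckling lengths for chains of bars from [1], is not settled here.
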